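# Exact Conditioning on Nonlinear Constraints via Lagrangian Dual Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian dual flows make a pre-trained flow matching model satisfy nonlinear constraints by integrating a multiplier together with the sample. Their existing guarantees concern feasibility and say nothing about the law of the output. We determine that law when the initial multiplier is random. The dual flow is then a normalizing flow onto the product of the constraint manifold with a Euclidean space. As a result, one scalar weight yields the exact conditional distribution. This takes no projection, matrix inverse or determinant, and no constraint qualification away from the feasible set. We then remove the weight. When the constraint normals are averaged along arcs in latent space, a single trajectory is close to the conditional law in total variation. The error is dimension-free and is controlled by the operator norm of the constraint Hessian. Examples show that neither the averaging nor the Hessian bound can be dropped.

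## 1 Introduction

Flow matching models (Lipman et al., 2023) are often deployed under constraints that were unknown during training, such as a conservation law or a goal condition. The natural target is then the model's conditional distribution given the constraints. A sampler that is only feasible can assign the wrong probabilities to competing solutions, and its samples cannot be used to quantify uncertainty.

Kurtz and Davydov (2026) introduced Lagrangian dual flows (LDF), which enforce nonlinear constraints with one vector-Jacobian product (VJP) per evaluation. They prove feasibility when the Gram matrix of the constraints is nonsingular and nearly constant along the trajectory. They leave open the law of the samples, the passage from feasibility to conditioning, and few-step generation.

The difficulty is that a feasible sampler maps $\mathbb R^n$ onto a manifold of lower dimension, so the usual change-of-variables formula does not apply. We show that LDF keeps the information that this collapse appears to destroy. As the residual shrinks, the multiplier grows at the reciprocal rate. Their limiting oscillation, together with the endpoint, determines the whole trajectory.

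We make four contributions.

- We prove that LDF defines a global chart on the product of the constraint manifold with $\mathbb R^{2m}$, and we compute its Jacobian (Theorem 1). The manifold may be disconnected, and the constraint violation may have spurious local minima.
- We obtain the density of LDF samples and exact weights for the conditional law (Theorem 2). The weights do not degenerate as the tolerance tends to zero.
- We give a dual flow that needs no weights (Theorem 3). In dimension $n$, one trajectory conditions on $o(\sqrt n/\log n)$ nonlinear constraints of curvature $O(n^{-1/2})$. An explicit version takes logarithmically many steps and a dimension-free number of VJPs (Corollary 4).
- We show that no multiplier rule achieves this with unaveraged latent normals (Proposition 5). We also show that a nearly constant Gram matrix does not make conditioning tractable (Proposition 6).

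Sections 2 and 3 cover earlier work and notation. Section 4 contains the methods and theorems, Section 5 gives examples and lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Feasible generation.** Besides LDF, which builds on the multiplier dynamics of Platt and Barr (1987), there are methods based on projection (Utkarsh et al., 2025), on multiplier solves (G. Chen et al., 2026), and on primal-dual training (Huan et al., 2026). These address constraint satisfaction. We study the conditional law of a fixed model.

**Guidance and posterior sampling.** Guided samplers are biased in general (Porteous et al., 2026; Xu et al., 2026). Weights along the path can correct them (Skreta et al., 2025), an idea also found in escorted free energy methods (Vaikuntanathan and Jarzynski, 2008) and dissipative importance sampling (Rotskoff and Vanden-Eijnden, 2019). Our weight at a time $T<1$ is of this kind. What is new is its nondegenerate limit on a set of measure zero. Posterior sampling is intractable in general (Gupta et al., 2024), and polynomial bounds are known for log-concave priors with linear measurements (Xun et al., 2025).

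**Monte Carlo on manifolds.** Constrained Markov chains (Graham and Storkey, 2017; Zappa et al., 2018; Lelièvre et al., 2019) use projections and reversibility checks. Landing dynamics (Jeon et al., 2025) use the inverse Gram matrix, and their analysis assumes a log-Sobolev inequality on the manifold. The closest idea to Theorem 2 is to solve a randomized equation and weight the solution (Lindqvist and Taraldsen, 2005; Bardsley et al., 2014). That approach requires a determinant and control over the set of solutions. We require neither.

**Scattering and Stein's method.** We prove Theorem 1 by solving a terminal value problem, as in the construction of classical wave operators (Simon, 1971). The averaged normals come from the Maurey–Pisier rotation (Pisier, 1986). Their mean is the field used in Gaussian approximation by Chatterjee (2009) and Nourdin and Peccati (2009). It is also the gain of the feedback particle filter at a Gaussian law (Yang et al., 2013). Those approximation results describe the law of the constraint values, whereas Theorem 3 describes the full conditional law.

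## 3 Background

*Flow matching.* A model generates samples by integrating $\dot x_t=v(x_t,t)$ on $[0,1]$ from a standard Gaussian. We write $\gamma$ for the standard Gaussian law, and for its density, in any dimension. We take $v$ to be smooth on $\mathbb R^n\times[0,1]$ with at most linear growth. The unconstrained sample then has a smooth positive density $\rho_t$, with $\rho_0=\gamma$.

*Constraints.* Let $g:\mathbb R^n\to\mathbb R^m$ be smooth, with Jacobian $J$. A zero of $g$ is *regular* if $J$ has rank $m$ there. On the regular zeros, define

$$
\sigma(dx)=\frac{\mathcal H^{n-m}(dx)}{\sqrt{\det JJ^\top}},\qquad Z=\int\rho_1\,d\sigma,\qquad \pi=\frac{\rho_1\,\sigma}{Z},
$$

where $\pi$ is defined when $0<Z<\infty$. By the coarea formula, $\pi$ is the conditional law of the model given $g=0$.

*Dual flows.* For $c\ge0$ and an exponent $p$, LDF is the system

$$
\dot x_t=v(x_t,t)-J(x_t)^\top\big(\lambda_t+c\,g(x_t)\big),\qquad \dot\lambda_t=\frac{g(x_t)}{(1-t)^p}. \tag{1}
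$$

*Objective.* We want to sample from $\pi$ by integrating explicit equations of this kind.

## 4 Conditioning with Dual Flows

Two classical approaches show what is needed.

*Rejection with a tolerance.* One can keep the unconstrained samples with $|g|\le\delta$. This is biased, and it takes on the order of $\delta^{-m}$ trials.

*Normal coordinates.* One can move a sample to the manifold with the pseudoinverse of $J$ and correct by a Jacobian. In general this is a change of variables only inside a tube, whose radius depends on the unknown geometry of the manifold. The dual flow supplies a tube of infinite radius in the space of pairs $(x,\lambda)$.

### 4.1 The Proposed Method

We analyze the slightly more general system

$$
\dot x_t=f(x_t,t)-B(x_t)\lambda_t,\qquad \dot\lambda_t=\frac{g(x_t)}{(1-t)^p}, \tag{2}
$$

and write $A(x)=J(x)B(x)$. System (1) is the case $f=v-cJ^\top g$, $B=J^\top$. The dual equation has no divergence, so the flow multiplies volume in $\mathbb R^{n+m}$ by $e^{D_t}$, where

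$$
D_t=\int_0^t\operatorname{div}_x\big(f-B\lambda_{t'}\big)(x_{t'},t')\,dt'.
$$

For a fixed matrix $A$, let $E_A(t)$ be the fundamental matrix of the *frozen flow*

$$
\dot u=-A\lambda,\qquad \dot\lambda=u/(1-t)^p,\qquad E_A(0)=I_{2m}. \tag{3}
$$

This system is trace-free, so $\det E_A(t)=1$ for every $A$. That is why no determinant will have to be computed.

If $x_t\to x_1$, the *amplitude* of the trajectory is

$$
\zeta=\lim_{t\to1}E_{A(x_1)}(t)^{-1}\big(g(x_t),\lambda_t\big)\in\mathbb R^{2m},
$$

whenever the limit exists. Fix a continuous, compactly supported probability density $r$ on $\mathbb R^{2m}$. We draw $\lambda_0$ from $\gamma$, instead of setting it to zero, and use the weight

$$
W=\frac{\rho_1(x_1)\,r(\zeta)}{\gamma(x_0)\,\gamma(\lambda_0)}\,e^{D_1}. \tag{4}
$$

Put $\ell_t=\log\rho_t(x_t)-\log\gamma(x_0)+D_t$ and $\mu_t=\lambda_t+cg(x_t)$. Along (1), the continuity equation for $\rho_t$ gives

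$$
\dot\ell_t=-\nabla\log\rho_t\cdot J^\top\mu_t-\mu_t\cdot\Delta g-c\|J\|_F^2. \tag{5}
$$

**Algorithm 1 (weighted LDF).**

1. Draw $x_0\sim\gamma$ and $\lambda_0\sim\gamma$ independently. Set $\ell_0=0$.
2. Integrate (1) and (5) up to a time $T$ close to $1$.
3. Integrate (3), with $A=A(x_T)$, backward from $(g(x_T),\lambda_T)$ to time $0$. Call the result $\hat\zeta$.
4. Return $x_T$ with weight $W_T=e^{\ell_T}r(\hat\zeta)/\gamma(\lambda_0)$.

*Computational cost.* Equation (5) reuses the VJP from (1) and adds two traces of derivatives of $g$. Step 3 needs only products with $J(x_T)$ and its transpose. For the exact velocity of the linear interpolant, $\nabla\log\rho_t=(tv-x)/(1-t)$, so the weight needs no further network evaluations. For an arbitrary network, one integrates $D_t$ and evaluates $\rho_T$ as in R. Chen et al. (2018).

### 4.2 Theoretical Analysis

We make two assumptions. Neither refers to the trajectory.

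**(A1)** *Smoothness:* $g$, $B$ and $f$ are smooth, up to and including $t=1$. The matrices $J$ and $B$ are bounded, and $f$ has at most linear growth.

**(A2)** *Exponent:* one of the following cases holds. Each defines an open set $\mathcal A\subseteq\mathbb R^n$.

- (i) $B=J^\top$ and $2<p<4$. Here $\mathcal A$ is the set where $J$ has rank $m$.
- (ii) $p=2$. Here $\mathcal A$ is the set where all eigenvalues of $M(A(x))$ have real part in $(-\frac23,-\frac13)$, with
$$M(A)=\begin{pmatrix}0&-A\\ I&-I\end{pmatrix}.$$

Let $\mathcal M=\{g=0\}\cap\mathcal A$. A trajectory is *captured* if it converges to a point of $\mathcal M$ and has an amplitude. Let $\mathcal C$ be the set of captured initial conditions. We set $W=0$ outside $\mathcal C$.

**Theorem 1 (The dual flow is a normalizing flow).** *Under (A1)–(A2), the set $\mathcal C$ is open and*

$$
S:\mathcal C\to\mathcal M\times\mathbb R^{2m},\qquad S(x_0,\lambda_0)=(x_1,\zeta),
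$$

*is a homeomorphism. The function $D_1$ is finite and continuous on $\mathcal C$, and $S$ maps the measure $e^{D_1}dx_0\,d\lambda_0$ to $\sigma(dx_1)\,d\zeta$.*

Some trajectories may fail to be captured. This causes no bias, because $S$ is onto.

**Theorem 2 (Exact law and exact conditioning).** *Assume (A1)–(A2), and draw $(x_0,\lambda_0)\sim\gamma$.*

*(a) On the event of capture, $x_1$ has the following strictly positive density with respect to $\sigma$ on $\mathcal M$:*

$$
q(x)=\int_{\mathbb R^{2m}}\big[\gamma(x_0)\gamma(\lambda_0)e^{-D_1}\big]\big(S^{-1}(x,\zeta)\big)\,d\zeta .
$$

*(b) For every measurable $\psi\ge0$,*

$$
\mathbb E\big[W\psi(x_1)\big]=\int_{\mathcal M}\psi\,\rho_1\,d\sigma .
$$

*(c) If $\psi$ is continuous with compact support in $\mathcal A$, then $W_T\psi(x_T)\to W\psi(x_1)$ in $L^1$ as $T\to1$.*

*(d) If $\mathcal M$ is compact, then $W$ is bounded.*

In case (i), $\mathcal M$ contains every regular zero. So $W$ is an unbiased estimate of $Z$, and the weighted samples have exactly the law $\pi$. By (c), the algorithm need not detect capture, and its weights remain uniformly integrable as the tolerance vanishes. In the setting of (d), accepting with probability proportional to $W$ gives independent exact samples from $\pi$.

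*The role of $p$.* In case (i), every normal mode decays like $(1-t)^{p/4}$, whatever its singular value. The condition $p<4$ makes the interactions between modes integrable. For $p=2$ and $B=J^\top$, the set $\mathcal A$ is $\{JJ^\top\succ\frac29I\}$. It contains any compact set of regular zeros once $g$ is multiplied by a large constant.

### 4.3 Inequality Constraints

To impose $h(x)\le0$ as well, with $h$ smooth and Lipschitz, add slack coordinates $s_i$ with Gaussian initial values and zero model velocity. Add the constraints $h_i(x)+\phi(s_i)=0$, where $\phi(s)=\log(1+e^s)$, and replace $\rho_1$ in (4) by $\rho_1(x)\prod_i\phi'(s_i)$.

The enlarged Jacobian has full rank wherever $J$ does. In case (i), Theorem 1 and integration over $s$ give

$$
\mathbb E[W\psi(x_1)]=\int_{\{h<0\}}\psi\,\rho_1\,d\sigma .
$$

This holds for any number of inequalities, with no qualification on them.

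### 4.4 Conditioning with a Single Trajectory

The weights can have large variance. We now choose $B$ so that they are unnecessary.

Write the generator as $x=\Phi(z)$ with $z\sim\gamma$. It may be a flow map or a one-step model, and it need not be invertible. Let $G=g\circ\Phi$, and in this subsection let $J$ denote the Jacobian of $G$. The target is the conditional law $\pi^y$ of $z$ given $G(z)=y$.

Adjoin $K$ independent Gaussian replicas, and set

$$
X=(z,\xi_1,\dots,\xi_K),\qquad z_i^\theta=z\cos\theta+\xi_i\sin\theta .
$$

The *averaged normal field* $B(X)$ has the blocks

$$
B^z=\frac1K\sum_{i=1}^K\int_0^{\pi/2}\!\sin\theta\;J(z_i^\theta)^\top d\theta,\qquad
B^{\xi_i}=-\frac1K\int_0^{\pi/2}\!\cos\theta\;J(z_i^\theta)^\top d\theta .
$$

From $(X_0,\lambda_0)\sim\gamma$, we integrate

$$
\dot X_t=-B(X_t)\lambda_t,\qquad \dot\lambda_t=\frac{G(z_t)-y}{(1-t)^2}. \tag{6}
$$

The output is $z_1$, defined arbitrarily if the trajectory does not converge. We assume the following.

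**(B1)** *Derivative bounds:* $G$ is smooth, $\|J\|\le\kappa$, and $\|J(z)-J(z')\|\le\beta|z-z'|$, both in operator norm.

**(B2)** *Normalization:* $\Sigma=\operatorname{Cov}_\gamma(G)\succeq I$.

No rank condition on $J$ is imposed.

**Theorem 3 (One trajectory suffices).** *Assume (B1)–(B2) and let $R\ge\sqrt m$. For all $y$ with $|y-\mathbb EG|\le R$, outside a set of Lebesgue measure at most $e^{-R^2}$, the unweighted output of (6) satisfies*

$$
\operatorname{TV}\big(\operatorname{Law}(z_1),\pi^y\big)\le C\Big(\beta R^2\log(2R)+\frac R{\sqrt K}+e^{-R^2}\Big),
$$

*where $C$ depends only on $\kappa$.*

The dimension does not appear. The target may lie $R$ standard deviations from the mean, where rejection takes exponentially many trials in $R^2$ even at unit tolerance.

*Few-step generation.* If closeness in norm is enough, the field can be frozen and the integrals sampled. Draw independent angles $\theta_i$ with density $\sin\theta$ on $[0,\pi/2]$. Evaluate $\hat B=\frac1K\sum_iJ(z_i^{\theta_i})^\top$ at $X_0$. Starting from $(z^{(0)},\eta^{(0)})=(z_0,\lambda_0)$, iterate

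$$
z^{(k+1)}=z^{(k)}-\alpha\hat B\eta^{(k)},\qquad
\eta^{(k+1)}=(1-\alpha)\eta^{(k)}+\alpha\big(G(z^{(k)})-y\big). \tag{7}
$$

Each step uses $K$ VJPs, which can run in parallel.

**Corollary 4.** *In the setting of Theorem 3, let $\beta R^2\log(2R)+e^{-R^2}\le\delta<1$ and $K\ge R^4/\delta^3$. There are $\alpha,C>0$, depending only on $\kappa$, such that the following holds for the same values of $y$. For every $k\ge C\log(R/\delta)$, the iterate $z^{(k)}$ can be coupled with $z^\circ\sim\pi^y$ so that, with probability at least $1-C\delta$,*

$$
|z^{(k)}-z^\circ|\le C\delta\qquad\text{and}\qquad|G(z^{(k)})-y|\le CRe^{-\alpha k/3}.
$$

The error here is the full Euclidean distance, not a distance per coordinate.

## 5 Examples and Lower Bounds

**The circle.** Kurtz and Davydov use the constraint $g(x)=|x|^2-1$, whose Jacobian vanishes at the origin. Modify $g$ far from the circle so that it is Lipschitz. On the circle $JJ^\top=4$, so Theorem 2 applies with their exponent $p=2$ and gives bounded exact weights.

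**Conservation laws.** Suppose each of a fixed number of constraints has the form $n^{-1/2}\sum_{j\le n}\psi_j(z)$. Assume the $\psi_j$ are smooth with uniformly bounded first and second derivatives. Assume also that each depends on boundedly many coordinates, and that each coordinate appears in boundedly many terms. This describes local energies under a generator with a bounded receptive field. Then $\kappa=O(1)$ and $\beta=O(n^{-1/2})$. Under (B2), taking $R^2=\log n$ and $K=n$ gives an error of $n^{-1/2}$ up to logarithms.

**Many global constraints.** Let $G(z)=\sqrt n\,\phi(z/\sqrt n)$, where $\phi$ is any smooth map with first and second derivatives bounded in operator norm. Again $\kappa=O(1)$ and $\beta=O(n^{-1/2})$. Under (B2), the error tends to zero for suitable $R$ and $K$ whenever $m+|y-\mathbb EG|^2=o(\sqrt n/\log n)$.

The next two results show that both ingredients of Theorem 3 are needed.

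**Proposition 5 (Unaveraged normals fail).** *There are scalar constraints $G_n$ satisfying (B1)–(B2) with $\kappa=3$ and $\beta=2/\sqrt n$ such that the following holds for every fixed $y$. For any multiplier rule, the endpoint of $\dot z_t=-\lambda_t\nabla G_n(z_t)$ with $z_0\sim\gamma$ satisfies*

$$
\liminf_{n\to\infty}\operatorname{TV}\big(\operatorname{Law}(z_1),\pi^y\big)\ge\operatorname{TV}\big(\mathcal N(0,\tfrac54),\mathcal N(\tfrac y4,\tfrac98)\big)>0 .
$$

**Proposition 6 (Small variation is not enough).** *For large $d$ there are $m=O(d\log d)$ and a family of smooth maps $G:\mathbb R^{m+d}\to\mathbb R^m$ with $\|J-[\,I\;\,0\,]\|\le0.02$ everywhere and the following property. Suppose an algorithm is given $y=G(z^*)$ with $z^*\sim\gamma$. Suppose that, for every $G$ in the family, its output can be coupled to lie within $d^{-3}$ of a sample from $\pi^y$ with probability at least $1/2$. Then it needs at least $2^d/3$ queries to $G$ and its derivatives.*

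These maps satisfy the rank and small-variation assumptions of Kurtz and Davydov at every point. Under those assumptions alone, no conditioning method has polynomial cost.

## 6 Conclusion

The multiplier of a Lagrangian dual flow retains the information that enforcing the constraint removes from the sample. This gives exact conditioning on general smooth constraints. With averaged normals, it also gives a dimension-free guarantee for a single trajectory.

The results have limits. Theorem 2 concerns the exact ODE, and we have not bounded the effect of discretization on its weights. Theorem 3 requires VJPs through the generator and a small Hessian for the composed constraint. We have run no experiments. A version of Theorem 3 that uses only forward evaluations of the velocity remains open.

## Appendix A: Proofs

Write $\varepsilon=1-t$. When $p=2$, we follow Kurtz and Davydov in using $\tau=-\log\varepsilon$ and $\eta=\varepsilon\lambda$.

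### A.1 Proof of Theorem 1

**Lemma 7.** *Each point of $\mathcal A$ has a neighborhood, a constant $C$, and exponents $0<a\le b$ with $2b-a<1$, such that the following holds. For $x$ in the neighborhood, $A=A(x)$ and $(u,\lambda)=E_A(t)\zeta$,*

$$
|u|\le C\varepsilon^a|\zeta|,\qquad|\lambda|\le C\varepsilon^{-b}|\zeta|,\qquad|E_A(t)^{-1}(e,0)|\le C\varepsilon^{-b}|e|\quad(e\in\mathbb R^m).
$$

Note that these conditions imply $b<1$.

*Proof.* In case (ii), $(u,\eta)=e^{\tau M(A)}\zeta$. Choose $a\in(\frac13,\frac12)$ so that the real parts of the eigenvalues lie in $(a-1,-a)$, and put $b=1-a$. The Cauchy integral formula gives $\|e^{\tau M}\|\le Ce^{-a\tau}$ and $\|e^{-\tau M}\|\le Ce^{b\tau}$, uniformly for nearby matrices. The three bounds follow.

In case (i), diagonalize $A$ orthogonally and consider one eigenvalue $\omega$. It lies in a compact subset of $(0,\infty)$. Put $U=\varepsilon^{-p/4}u$, $V=\varepsilon^{p/4}\lambda$ and $\nu=\frac p4\varepsilon^{p/2-1}$. Then

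$$
\dot U=\varepsilon^{-p/2}(\nu U-\omega V),\qquad\dot V=\varepsilon^{-p/2}(U-\nu V).
$$

The form $H=U^2-2\nu UV+\omega V^2$ satisfies $\dot H=-2\dot\nu UV$. Since $\nu$ decreases to zero, near $t=1$ we have $H\asymp U^2+V^2$ and $|\dot H|\le C|\dot\nu|H$. Hence the matrix taking $\zeta$ to $(U,V)$ is bounded on $[0,1)$. Its determinant is one, so its inverse is bounded too. Take $a=b=p/4$. ∎

By (A1), the right side of (2) has linear growth on every interval $[0,T]$ with $T<1$. Solutions therefore exist forward and backward on $[0,1)$. The proof of the theorem has four steps.

**Step 1 (Coordinates).** Fix $x_*\in\mathcal M$. In both cases $A(x_*)$ is invertible. Choose a linear map $P:\mathbb R^n\to\mathbb R^{n-m}$ that is injective on $\ker J(x_*)$, and set

$$
w=P\big(x-B(x)A(x)^{-1}g(x)\big),\qquad u=g(x).
$$

On $\mathcal M$ we have $Dw=P(I-BA^{-1}J)$. Thus $(w,u)$ is a chart near $x_*$, and $Dw\,B=0$ when $u=0$. Restrict the chart to a small product of balls. There (2) reads

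$$
\dot w=f_1(w,u,t)+N(w,u)\lambda,\qquad\dot u=f_2(w,u,t)-A(w,u)\lambda,\qquad\dot\lambda=\varepsilon^{-p}u,
$$

with smooth coefficients and $N(w,0)=0$. If $dx=j(w,u)\,dw\,du$, then $\sigma=j(w,0)\,dw$ by the coarea formula.

**Step 2 (Terminal value problem).** Let $(w_1,\zeta)$ range over a bounded set, with $w_1$ in a compact part of the chart. Put $A_1=A(w_1,0)$ and $E=E_{A_1}$, and substitute $(u,\lambda)=E(t)\zeta_t$. The equations become

$$
\dot w=F_1:=f_1+N\lambda,\qquad\dot\zeta_t=F_2:=E(t)^{-1}\big(f_2+(A_1-A)\lambda,\ 0\big).
$$

Consider the continuous paths on $[t_0,1)$ with $|w_t-w_1|\le\varepsilon^a$ and $|\zeta_t-\zeta|\le1$. They form a complete space under the metric

$$
\sup_t\big(\varepsilon^{-a}|w_t-w_t'|+|\zeta_t-\zeta_t'|\big).
$$

For $t_0$ near $1$, these paths stay in the chart. Lemma 7 gives $|u|+\|N\|+\|A-A_1\|\le C\varepsilon^a$ and $|\lambda|\le C\varepsilon^{-b}$. Therefore

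$$
|F_1|\le C\varepsilon^{a-b},\qquad|F_2|\le C\varepsilon^{a-2b}. \tag{8}
$$

For two paths at distance $d$, the values of $(w,u)$ differ by at most $Cd\varepsilon^a$, and those of $\lambda$ by at most $Cd\varepsilon^{-b}$. So the differences of $F_1$ and $F_2$ satisfy (8) with an extra factor $d$.

Put $\chi(t)=(1-t)^{1-b}+(1-t)^{1+a-2b}$, which tends to zero as $t\to1$. For $T\in(t_0,1]$, consider the map that sends a path to

$$
t\mapsto(w_1,\zeta)-\int_{\min(t,T)}^T(F_1,F_2)\,dt'.
$$

Its values lie within $C\chi(t_0)$ of the constant path, and its Lipschitz constant is at most $C\chi(t_0)$. For $t_0$ near $1$ it is therefore a contraction of our space. The maps for $T$ and for $1$ differ by at most $C\chi(T)$, and so do their fixed points.

Each fixed point solves (2) on $[t_0,T)$. Continue it backward, and call its initial condition $\Theta_T(w_1,\zeta)$. For $T<1$ it is the solution with

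$$
w_T=w_1,\qquad(u_T,\lambda_T)=E_{A_1}(T)\zeta . \tag{9}
$$

Hence $\Theta_T$ is smooth and injective for $T<1$, and $\Theta_T\to\Theta_1$ uniformly.

The integrand of $D$ is at most $C\varepsilon^{-b}$. On $[0,T]$, its values along the two solutions differ by at most $C\varepsilon^{-b}\chi(T)$. Thus $D_T\circ\Theta_T\to D_1\circ\Theta_1$ uniformly as well. Both limits are continuous.

**Step 3 (Homeomorphism).** The fixed point for $T=1$ is captured, with endpoint $(w_1,0)$ and amplitude $\zeta$.

Conversely, take any captured trajectory with these data. It eventually stays in the chart with $|\zeta_t-\zeta|\le1$. Then $|\dot w|\le C\varepsilon^{a-b}$, so $|w_t-w_1|\le C\varepsilon^{1+a-b}\le\varepsilon^a$ near $t=1$. Uniqueness of the fixed point on a shorter interval shows that it is the trajectory already constructed.

The maps $\Theta_1$ therefore combine into a continuous bijection $\Theta:\mathcal M\times\mathbb R^{2m}\to\mathcal C$, inverse to $S$. Its domain is a manifold of dimension $n+m$. By invariance of domain, $\mathcal C$ is open and $\Theta$ is a homeomorphism.

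**Step 4 (Volume).** The map $(w_1,\zeta)\mapsto(w_T,u_T,\lambda_T)$ in (9) has a block triangular Jacobian of determinant one. Liouville's formula then gives

$$
|\det D\Theta_T|=j(w_1,u_T)\,e^{-D_T}.
$$

Let $\mathcal V$ be a small open ball of pairs $(w_1,\zeta)$, and let $\psi$ be continuous with compact support in $\Theta(\mathcal V)$. A continuous injection has degree $\pm1$ over each point of its image. Degree is stable under small uniform perturbations, so $\Theta_T(\mathcal V)$ contains the support of $\psi$ when $T$ is near $1$. Hence

$$
\int\psi\,dx_0\,d\lambda_0=\int_{\mathcal V}\psi(\Theta_T)\,j(w_1,u_T)\,e^{-D_T}dw_1\,d\zeta\;\longrightarrow\;\int_{\mathcal V}\psi(\Theta)\,e^{-D_1}\,d\sigma\,d\zeta .
$$

The sets $\Theta(\mathcal V)$ cover $\mathcal C$, which proves the identity of measures. ∎

### A.2 Proof of Theorem 2

Parts (a) and (b) follow from the change of variables in Theorem 1 and $\int r=1$. For (d), the function $W\circ S^{-1}$ is continuous with compact support.

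For (c), take two matrices $A,A'$ covered by one neighborhood in Lemma 7. By that lemma, the derivative of $E_A^{-1}E_{A'}$ has norm at most $C\varepsilon^{-2b}\|A-A'\|$. If $\|A-A'\|\le C(1-T)^a$, it follows that

$$
\|E_A(T)^{-1}E_{A'}(T)-I\|\le C(1-T)^a\int_0^T\varepsilon^{-2b}dt\longrightarrow0 . \tag{10}
$$

A captured trajectory has $|x_T-x_1|\le C(1-T)^a$. So $\hat\zeta\to\zeta$ and $W_T\to W$ on $\mathcal C$.

We may assume $\psi\ge0$. By Liouville's formula,

$$
\mathbb E[W_T\psi(x_T)]=\iint\psi(x)\,\rho_T(x)\,r\big(E_{A(x)}(T)^{-1}(g(x),\lambda)\big)\,dx\,d\lambda .
$$

Locally, the integrand vanishes unless $|g(x)|\le C(1-T)^a$. By a partition of unity we may therefore work in one chart. Substitute $(u,\lambda)=E_{A(w,0)}(T)\zeta$. By (10), $\zeta$ stays bounded on the support of the integrand, and the integral tends to $\int_{\mathcal M}\psi\rho_1\,d\sigma=\mathbb E[W\psi(x_1)]$.

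Dominated convergence gives $\mathbb E\big(W\psi(x_1)-W_T\psi(x_T)\big)_+\to0$. Together with convergence of the means, this proves (c). ∎

### A.3 Proof of Theorem 3

We may assume that $\mathbb EG=0$ and $\beta>0$. We may also assume that

$$
\delta:=\beta R^2\log(2R)+R/\sqrt K
$$

is below any threshold depending only on $\kappa$. We index trajectories by $\tau$, so the endpoint is $X_\infty$. With $s=(u,\eta)$ and $u=G(z)-y$, system (6) becomes

$$
\frac{dX}{d\tau}=-B(X)\eta,\qquad\frac{ds}{d\tau}=M_\tau s,\qquad M_\tau=M(A(X_\tau)),\quad A=J(z)B^z .
$$

Theorem 1 applies in case (ii).

**Step 1 (Properties of the field).** Put $\bar G=\frac1K\sum_iG(\xi_i)$. Then

$$
\operatorname{div}B=0,\qquad B^\top X=G(z)-\bar G . \tag{11}
$$

The first identity holds because the terms $\sin\theta\cos\theta\,\Delta G(z_i^\theta)$ from the two blocks cancel. The second holds because $J(z_i^\theta)(z\sin\theta-\xi_i\cos\theta)=-\partial_\theta G(z_i^\theta)$. Gaussian integration by parts now gives

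$$
\mathbb EA=\mathbb E\big[G(z)(G(z)-\bar G)^\top\big]=\Sigma .
$$

By (B1), $\|B\|\le C$, the matrices $B$ and $A$ are $C\beta$-Lipschitz in $X$, and $\bar G$ is $\kappa/\sqrt K$-Lipschitz. Define

$$
\Gamma_L=\{X:\ \|A(X)-\Sigma\|\le L\beta R,\ \ |\bar G|\le LR\}.
$$

We use Gaussian concentration, a net of the unit sphere of $\mathbb R^m$, and $m\le R^2$. For $L\ge C$ they give

$$
\gamma(\Gamma_L^c)+\mathbb P(|s_0|>LR)\le e^{-L^2R^2/C}. \tag{12}
$$

By (11), $D_1=0$. Theorem 1 shows that on capture, $(X_\infty,\zeta)$ has law $e^{-\Lambda}\gamma(X_\infty)\,d\sigma\,d\zeta$, where

$$
\Lambda=\tfrac m2\log2\pi+\tfrac12|\lambda_0|^2+\int_0^\infty\eta\cdot(u+y-\bar G)\,d\tau . \tag{13}
$$

The integral is $\log\gamma(X_\infty)-\log\gamma(X_0)$, again by (11). The purpose of averaging is that (13) involves the high-dimensional state only through $s$ and $\bar G$.

**Step 2 (Regular trajectories).** The Gaussian Poincaré inequality gives $\Sigma\preceq\kappa^2I$. So

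$$
|s|_*^2=|u|^2-u\cdot\eta+\eta^\top\Sigma\eta
$$

defines a norm equivalent to the Euclidean one. Under $ds/d\tau=M(\Sigma)s$, the derivative of $|s|_*^2$ is exactly $-|s|_*^2$.

Suppose now that $A$, constant or not, stays within $L\beta R$ of $\Sigma$. Then the propagator over a time $\tau$ and its inverse have norms at most

$$
Ce^{-(1/2-\vartheta)\tau}\quad\text{and}\quad Ce^{(1/2+\vartheta)\tau},\qquad\vartheta=CL\beta R . \tag{14}
$$

Every $L$ used below depends only on $\kappa$, so we may assume $\vartheta\le0.1$.

Call a trajectory *$L$-regular* if $|s_0|\le LR$ and $X_\tau\in\Gamma_L$ for all $\tau$. By (14), such a trajectory converges, and

$$
|s_\tau|+|X_\tau-X_\infty|\le CLR\,e^{-0.4\tau}.
$$

The derivative of $\zeta_\tau=e^{-\tau M_\infty}s_\tau$ is then at most $C\beta L^2R^2e^{-0.2\tau}$ in norm. So the trajectory is captured, with

$$
\zeta=s_0+\int_0^\infty e^{-\tau M_\infty}(M_\tau-M_\infty)\,s_\tau\,d\tau,\qquad|\zeta|\le2LR . \tag{15}
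$$

Each of the following conditions makes a trajectory $CL$-regular.

- *Forward condition: $X_0\in\Gamma_L$ and $|s_0|\le LR$.* While $\|A-\Sigma\|$ stays below a small constant, $s$ decays at rate at least $0.4$, so $|X_\tau-X_0|\le CLR$. This keeps $X_\tau$ in $\Gamma_{CL}$, and the small constant is never reached.
- *Backward condition: the trajectory is captured, $X_\infty\in\Gamma_L$ and $|\zeta|\le LR$.* On any interval $[\tau_1,\infty)$ where $|\zeta_\tau|\le2LR$, the estimates above follow from (14) applied to $M_\infty$. They give $|\zeta_\tau-\zeta|\le C\beta L^2R^2\le LR/2$. By continuity the interval extends to $\tau_1=0$, and $|X_\tau-X_\infty|\le CLR$ throughout.

**Step 3 (The exceptional set).** By (12), choose $L_0$ so that the event $\mathcal E_0=\{X_0\in\Gamma_{L_0},\,|s_0|\le L_0R\}$ has probability at least $1-e^{-R^2}\ge\frac12$. On this event $|\zeta|\le CR$ and $|\Lambda|\le CR^2$.

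A ball of radius $CR$ in $\mathbb R^{2m}$ has volume at most $e^{\pi C^2R^2}$. Step 1 therefore gives

$$
Z(y):=\int_{\{G=y\}}\gamma\,d\sigma\ \ge\ e^{-C_0R^2}\qquad\text{for all }|y|\le R .
$$

Let $\tilde\pi^y=\pi^y\otimes\gamma$ be the conditional law of $X$. By the coarea formula, $Z(y)$ is finite for almost every $y$, and

$$
\int Z(y)\,\tilde\pi^y(\Gamma_L^c)\,dy\le\gamma(\Gamma_L^c).
$$

Choose $L$ so large that the right side is at most $e^{-(C_0+2)R^2}$. Markov's inequality then gives

$$
\tilde\pi^y(\Gamma_L^c)\le e^{-R^2} \tag{16}
$$

for all $|y|\le R$ outside a set of measure $e^{-R^2}$. Fix such a $y$.

Let $\mathcal E$ be the event of capture with $X_\infty\in\Gamma_L$ and $|\zeta|\le LR$. We take $L$ large enough that $\mathcal E\supseteq\mathcal E_0$. By (14), every point of $\Gamma_L\cap\{G=y\}$ lies in $\mathcal M$. So the law of $X_\infty$ restricted to $\mathcal E$ is $e^F\gamma\,\sigma$ on that set, where

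$$
F(X_\infty)=\log\int_{|\zeta|\le LR}e^{-\Lambda(X_\infty,\zeta)}\,d\zeta .
$$

**Step 4 (Comparing two trajectories).** Take two trajectories in $\mathcal E$. Both are regular. In this step $\Delta$ denotes their difference, and $d=\sup_\tau|\Delta X_\tau|$. Duhamel's formula gives

$$
|\Delta s_\tau|\le Ce^{-0.4\tau}\big(|\Delta s_0|+\tau\beta Rd\big). \tag{17}
$$

The total variation of the path $\Delta X$ is therefore at most $C(|\Delta s_0|+\beta Rd)$. Since $\beta R$ is small,

$$
d\le C\big(\min\{|\Delta X_0|,|\Delta X_\infty|\}+|\Delta s_0|\big). \tag{18}
$$

In particular, $X_\infty$ is a $C$-Lipschitz function of $(X_0,\lambda_0)$ on $\mathcal E$.

Now suppose the two amplitudes are equal. Subtract the two copies of (15), changing one factor at a time.

- The exponential changes by at most $C\tau\beta d\,e^{0.6\tau}$. This contributes $C\beta^2R^2d$.
- By (17), the change in $s_\tau$ contributes $C\beta R(|\Delta s_0|+\beta Rd)$.
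- The middle factor changes by at most $C\beta\min\{d,Re^{-0.4\tau}\}$. By (14), this contributes
$$
C\beta R\int_0^\infty e^{2\vartheta\tau}\min\{d,Re^{-0.4\tau}\}\,d\tau\le C\beta R\log(2R)\,(1+d).
$$
Here we split the integral at $\tau=5\log(2R)$ and used $\vartheta\log(2R)\le C\delta$.

Combining these bounds with (18) and absorbing the small terms gives

$$
d\le C(1+|\Delta X_\infty|),\qquad|\Delta s_0|\le C\beta R\log(2R)\,(1+|\Delta X_\infty|).
$$

By (13) and (17),

$$
|\Delta\Lambda|\le CR\big(|\Delta s_0|+\beta Rd\big)+CRd/\sqrt K\le C\delta\,(1+|\Delta X_\infty|).
$$

This holds for every $\zeta$ in the ball, so the same bound holds for $|\Delta F|$.

**Step 5 (Concentration).** Regard $\tilde F=F(X_\infty)$ as a function of the Gaussian vector $\omega=(X_0,\lambda_0)\in\mathcal E$. By Step 4,

$$
|\tilde F(\omega)-\tilde F(\omega')|\le C_1\delta\,(1+|\omega-\omega'|).
$$

The function $F^*(\omega)=\inf_{\omega'\in\mathcal E}\{\tilde F(\omega')+C_1\delta|\omega-\omega'|\}$ is $C_1\delta$-Lipschitz everywhere and lies within $C_1\delta$ of $\tilde F$ on $\mathcal E$. Put $H=\mathbf 1_{\mathcal E}\exp(\mathbb EF^*-\tilde F)$. Gaussian concentration gives

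$$
\mathbb E|H-1|\le C\delta+e^{-R^2}.
$$

Reweighting the law of $\omega$ by $H/\mathbb EH$ changes it by at most $\mathbb E|H-1|$ in total variation. By Step 3, the reweighted law of $X_\infty$ is exactly $\tilde\pi^y(\,\cdot\mid\Gamma_L)$. Apply (16) and take the marginal in $z$. ∎

### A.4 Proof of Corollary 4

We may assume $\delta$ is small. Given $X_0$, the matrix $\hat B$ is an average of independent terms, has mean $B^z(X_0)$, and satisfies

$$
\mathbb E\|\hat B-B^z(X_0)\|_F^2\le\kappa^2m/K\le\kappa^2\delta^3/R^2 .
$$

So with probability at least $1-C\delta$, the event $\mathcal E_0$ holds and $\|\hat B-B^z(X_0)\|\le\delta/R$. We work on this event.

The iteration has the form $s^{(k+1)}=(I+\alpha M(A_k))s^{(k)}$, where $A_k$ is the average of $J\hat B$ over the $k$th step. Also

$$
|(I+\alpha M(\Sigma))s|_*^2\le(1-\alpha+C\alpha^2)|s|_*^2 .
$$

Fix $\alpha$ small. By induction, $|s^{(k)}|_*\le e^{-\alpha k/3}|s^{(0)}|_*$. Indeed, this bound keeps the iterates within $CR$ of $z_0$, and hence keeps $\|A_k-\Sigma\|\le C\delta$. This proves the bound on the residual, which is at most $C\delta$ for the stated $k$.

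Write $b=\int_0^\infty\eta\,d\tau$ for the ODE and $\hat b=\alpha\sum_{j<k}\eta^{(j)}$ for the iteration. Both have norm at most $CR$, and $\beta R^2\le C\delta$. So the ODE endpoint and the iterate are

$$
z_0-B^z(X_0)\,b+O(\delta)\qquad\text{and}\qquad z_0-B^z(X_0)\,\hat b+O(\delta).
$$

Both residuals are $O(\delta)$. Expanding $G$ at $z_0$ gives $A(X_0)(b-\hat b)=O(\delta)$. Since $A(X_0)$ is close to $\Sigma\succeq I$, the two points differ by $O(\delta)$. Finally, Theorem 3 couples the ODE endpoint to equal $z^\circ$ with probability at least $1-C\delta$. ∎

### A.5 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Write $z=(a,w)\in\mathbb R\times\mathbb R^n$. Set

$$
q(r)=2\sqrt{n+r^2},\qquad Q=q(|w|)-q(\sqrt n),\qquad G_n=a+Q .
$$

This satisfies (B1)–(B2) with the stated constants. Every motion along $\nabla G_n$ conserves

$$
I=a-\int_{\sqrt n}^{|w|}\frac{dr}{q'(r)} .
$$

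Since $q'(\sqrt n)=\sqrt2$, the pair $(a,Q)$ converges in law to a standard Gaussian. Moreover $I=a-Q/2+o(1)$, uniformly for bounded $Q$. So at the endpoint, $I$ converges in law to $\mathcal N(0,\frac54)$.

Under $\pi^y$, we have $a=y-Q$, and the law of $Q$ is its unconditional law reweighted by $\gamma(y-Q)$. It converges to $\mathcal N(\frac y2,\frac12)$, so $I$ converges to $\mathcal N(\frac y4,\frac98)$. Total variation is lower semicontinuous under weak convergence, which gives the claim. ∎

*Proof of Proposition 6.* As in Gupta et al. (2024), we hide a permutation. Let $\Pi$ be a uniformly random permutation of $\{\pm1\}^d$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$.

Write $z=(u,w)$, with $w\in\mathbb R^d$ and $u=(u_{jl})$ for $j\le d$ and $l\le\lceil C\log d\rceil$. With $\omega=d^5$, define

$$
a(w)=\Pi(\operatorname{sign}w)\prod_j\chi(d^2|w_j|),\qquad G_{jl}=u_{jl}+\frac{a_j(w)}{100\,\omega}\sin(\omega u_{jl}).
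$$

Then $\|\partial_uG-I\|\le0.01$, and $\|\partial_wG\|\to0$ as $d\to\infty$.

With probability $1-O(1/d)$, all $|w_j^*|\ge d^{-2}$. On this event $y$ depends only on $u^*$ and on $b=\Pi(\operatorname{sign}w^*)$. The vector $b$ is uniform and independent of $\Pi$.

Each phase $\omega u_{jl}^*$ is within $O(1/\omega)$ of uniform modulo $2\pi$ in total variation. Therefore

$$
\mathbb E[\cos(\omega y_{jl})\mid b]=-c_0b_j+O(1/\omega),\qquad c_0=\frac1{2\pi}\int_0^{2\pi}\sin\theta\,\sin\Big(\frac{\sin\theta}{100}\Big)d\theta>0 .
$$

By Hoeffding's inequality, for large $C$ the signs of $-\sum_l\cos(\omega y_{jl})$ recover $b$ from $y$ with probability $1-O(1/d)$.

An exact conditional sample $z^\circ$ has the same joint law with $(y,\Pi)$ as $z^*$. So with probability $1-O(1/d)$, all $|w_j^\circ|\ge d^{-2}$ and $\operatorname{sign}w^\circ=\Pi^{-1}(b)$. The algorithm thus finds $\Pi^{-1}(b)$ with probability at least $\frac12-o(1)$.

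Each query reveals at most one value of $\Pi$. An algorithm making $k$ queries therefore finds $\Pi^{-1}(b)$ with probability at most $(k+1)2^{-d}+o(1)$. Hence $k\ge2^d/3$ for large $d$. ∎
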